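# A CRITICAL DIMENSION FOR M-ESTIMATION WITH INFINITE VARIANCE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many infinite variance regressors an *M*-estimate can carry. The $d$ regressors are iid, with a symmetric density and power tails of index $\alpha\in(0,2)$. The errors have a bounded, continuous, positive density and power tails of index $\gamma>0$, and $d\le n^{1-\eta}$ for some $\eta>0$. Let $d_n^*$ be $n^{\gamma/\alpha}$, $n^\gamma(\log n)^{1+\gamma}$ or $n^{\alpha+\gamma-1}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For an even convex loss with bounded score, such as least absolute deviation or Huber's loss, the estimate is consistent if and only if $d=o(d_n^*)$. Each coefficient then obeys the limit law of Davis and Wu at rate $n^{1/\alpha}$. When $d$ is at least of order $d_n^*$, the error vector has exact order $(d/d_n^*)^{1/\gamma}$, and no even convex loss vanishing only at zero does better. Under a smoothness condition on the regressor density, each single coefficient loses at least this factor. A two-step estimate retains the limit law with no tail condition on the errors, provided $d\to\infty$ and $d\log d=o(n)$.

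## 1. Introduction

This paper concerns *M*-estimation when the regressors have infinite variance and their number $d=d_n<n$ grows with the sample size. The observations satisfy

$$Y_i=X_i'\beta+Z_i,\qquad X_i=(X_{i1},\dots,X_{id})',\quad i=1,\dots,n. \tag{1.1}$$

The $X_{ij}$ are iid with a symmetric density and $P(|X_{ij}|>x)\sim x^{-\alpha}$, $0<\alpha<2$. The errors $Z_i$ are iid, independent of the regressors, and have a bounded, continuous, positive density. By a *loss* we mean an even convex function $\varrho$ with $\varrho(0)=0<\varrho(x)$ for $x\ne0$. It has *bounded score* if it is Lipschitz, as the least absolute deviation (LAD) and Huber losses are. The *M-estimate* $\hat\beta$ minimizes

$$\sum_{i=1}^n\varrho(Y_i-X_i'\phi),\qquad \phi\in\mathbf R^d. \tag{1.2}$$

For fixed $d$, Davis and Wu [3], following the method of Davis et al. [2], proved that $n^{1/\alpha}(\hat\beta-\beta)$ converges to the minimizer of a Poisson series. For a bounded score their conditions leave the tails of the errors unrestricted. We ask, as Huber [7] did for classical designs, how fast $d$ may grow.

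The classical theory (see also Portnoy [12] and Mammen [10]) treats designs in which every observation has negligible leverage, which fails here even for $d=1$. High-dimensional designs with infinite variance have been studied by the replica method in Adomaityte et al. [1] and Takanami et al. [14]. We know of no earlier determination of the admissible growth of $d$.

The answer depends on the tails of the errors after all. Suppose that $P(|Z_1|>z)\asymp z^{-\gamma}$ and $d\le n^{1-\eta}$, and put

$$s_n=\begin{cases}n^{1/\alpha},&\alpha<1,\\ n\log n,&\alpha=1,\\ n,&\alpha>1,\end{cases}\qquad d_n^*=\frac{s_n^{\alpha+\gamma}}{n},\qquad \sigma_n=\Big(\frac d{d_n^*}\Big)^{1/\gamma}. \tag{1.3}$$

The *critical dimension* $d_n^*$ is of smaller order than $n$ exactly when $\gamma<\min(\alpha,2-\alpha)$.

In Section 2 we take a bounded score and $d=o(d_n^*)$. The estimate is then consistent, and each coefficient behaves as if all the others were known. If $\alpha>1$ and $\alpha+\gamma>2$, this holds for every $d=o(n)$.

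In Section 3 we take $d$ at least of order $d_n^*$. Every loss then gives an error of order at least $\sigma_n$, and bounded scores attain this order. If the regressor density is smooth in a sense that covers the stable and Student laws, the damage spreads: each fixed coefficient has error of order at least $\sigma_nn^{-1/\alpha}$. That one bad leverage point can ruin a convex *M*-estimate is well known (see He et al. [6]); here such points arise from the model itself. By contrast, for Gaussian and other well-spread designs, d'Orsi et al. [4] showed that Huber's estimate is consistent for $d=o(n)$ without tail conditions on the errors.

Section 4 gives a remedy. A two-step estimate, which requires only convex minimization and no knowledge of $\alpha$ or $\gamma$, has the limit law of [3] with no tail condition on the errors. It needs $d\to\infty$, with $d=o(n)$ if $\alpha>1$ and $d\log d=o(n)$ if $\alpha\le1$.

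We do not treat $d$ proportional to $n$. For a single coefficient above the critical dimension we prove a lower bound only.

## 2. Below the critical dimension

The following assumptions are in force throughout.

**Assumption 1.** The $X_{ij}$ are iid with a symmetric density $f$, and $P(|X_{11}|>x)\sim x^{-\alpha}$ as $x\to\infty$, where $0<\alpha<2$.

**Assumption 2.** The $Z_i$ are iid, independent of the regressors, with a bounded, continuous, everywhere positive density $g$.

Write $a_n=n^{1/\alpha}$, $Z=(Z_1,\dots,Z_n)'$, $\hat\delta=\hat\beta-\beta$, and $\|\delta\|_p=(\sum|\delta_j|^p)^{1/p}$ for $p>0$. Inequalities are asserted for large $n$, and $c,C$ denote positive constants not depending on $n$.

The design has full rank a.s. If (1.2) has several minimizers, we take the unique one with least residual sum of squares. The residual vector then depends only on $Z$ and the column space of the design, and permuting the observations permutes the residuals.

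A loss with bounded score is normalized so that $\varrho(x)/x\to1$ as $x\to\infty$. Then $\ell(z,v)=\varrho(z-v)-\varrho(z)$ satisfies

$$\ell(z,v)\ge-\min(|z|,|v|),\qquad \ell(z,v)\ge\tfrac12|v|-\tfrac32|z|-C. \tag{2.1}$$

The function $h(v)=\frac12E[\ell(Z_1,v)+\ell(Z_1,-v)]$ is even and convex. By (A.2) of the Appendix, $0<h(v)\le Cv^2$ for $v\neq0$.

To see where (1.3) comes from, note that a column of the design typically has absolute sum of order $s_n$. A much larger entry $X_{ij}$ outweighs the rest of its column and moves $\hat\beta_j$ by about $Z_i/X_{ij}$. The expected number of pairs with $|X_{ij}|>s_n$ and $|Z_i|>rs_n$ is of order $r^{-\gamma}d/d_n^*$. The first theorem shows that nothing worse happens.

**THEOREM 2.1.** *Let $\varrho$ have bounded score, let $P(|Z_1|>z)=O(z^{-\gamma})$ with $0<\gamma<\min(\alpha,2-\alpha)$, and let $d\le n^{1-\eta}$ for some $\eta\in(0,1)$. For each $r_0>0$ there is a constant $C$ such that, for every sequence $r=r_n\ge r_0$,*

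$$P(\|\hat\beta-\beta\|_\alpha\ge r)\le Cr^{-\gamma}d/d_n^*+o(1). \tag{2.2}$$

**Proof.** *The case $\alpha\ge1$.* By convexity, it suffices to bound the probability that $L(\delta)=\sum_i\ell(Z_i,X_i'\delta)$ fails to be positive on the sphere $\|\delta\|_\alpha=r$.

Call an entry *large* if $|X_{ij}|>a_n$. Let $\bar X_i$ be $X_i$ with its large entries replaced by zero, and let $\mathcal I$ be the set of rows containing a large entry. Thus $P(1\in\mathcal I)\le Cd/n$. Put $\chi_i(v)=\ell(Z_i,v)$ for $i\notin\mathcal I$ and $\chi_i(v)=-|v|$ for $i\in\mathcal I$. By (2.1),

$$L(\delta)\ge\sum_i\chi_i(\bar X_i'\delta)-\sum_j\min(D_j,B_j|\delta_j|), \tag{2.3}$$

where $D_j$ and $B_j$ are the sums of $|Z_i|$ and of $|X_{ij}|$, respectively, over the large entries of column $j$.

Let $\|\delta\|_\alpha=r$ and $\Lambda=(n/d)^{1/(2\alpha)}$. Since $h(v)\ge c|v|$ for $|v|\ge r_0$, Proposition A.1(ii) gives

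$$E[h(X_1'\delta);\,1\notin\mathcal I]\ge c\int_r^{r\Lambda}\big[c(r/t)^\alpha-Cd/n\big]\,dt\ge crs_n/n.$$

Moreover, $E|\bar X_1'\delta|\le Crs_n/n$, by Proposition A.1(ii) if $\alpha>1$ and by the triangle inequality if $\alpha=1$. The same bound holds with one coordinate omitted. Summing over the position of a large entry, we obtain

$$E[|\bar X_1'\delta|;\,1\in\mathcal I]\le C(d/n)\,rs_n/n.$$

By the symmetry of $X_1$, it follows that $E\chi_1(\bar X_1'\delta)\ge crs_n/n$.

Now apply Proposition A.2 with $\tau=a_n$, taking $\lambda=\log\log n$ if $\alpha=1$. The first sum in (2.3) differs from its mean by $o_p(rs_n)$, uniformly on the sphere. Hence, for some constant $\varepsilon>0$, it exceeds $3\varepsilon rs_n$ on the whole sphere with probability tending to one.

For the second sum, let $q=\alpha/(\alpha-1)$ and define

$$U_j=\min\{D_j/r,\;C_\varepsilon(B_j/a_n)^q\}\quad(\alpha>1),\qquad U_j=(D_j/r)\,I(B_j>\varepsilon s_n)\quad(\alpha=1).$$

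With $C_\varepsilon$ taken from Young's inequality, in both cases

$$\min(D_j,B_j|\delta_j|)\le r\big[\varepsilon s_n|\delta_j/r|^\alpha+U_j\big].$$

The second sum in (2.3) is therefore at most $2\varepsilon rs_n$ unless $\sum_jU_j\ge\varepsilon s_n$.

Given that column $j$ has $k$ large entries, $D_j$ and $B_j$ are independent. They exceed $v$ and $y$ with probabilities at most $Ck^{1+\gamma}v^{-\gamma}$ and $Ck^{1+\alpha}ny^{-\alpha}$, respectively. The number of large entries has bounded moments, so

$$P(D_j>v,\;B_j>y)\le Cnv^{-\gamma}y^{-\alpha}.$$

Consequently,

$$P(U_j>t)\le\begin{cases}C(rt)^{-\gamma}t^{1-\alpha},&\alpha>1,\\ C(rt)^{-\gamma}n/s_n,&\alpha=1.\end{cases} \tag{2.4}$$

Since $\alpha+\gamma<2$, inequality (A.1) gives $P(\sum_jU_j\ge\varepsilon s_n)\le Cr^{-\gamma}d/d_n^*$. This proves (2.2).

*The case $\alpha<1$.* Here we divide the columns into small groups that interact weakly. Put $A_{ij}=X_{ij}/a_n$, $\tau=n^{-\eta/(4\alpha)}$, $p=(1+\alpha)/2$, and

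$$H_j=\{i:|A_{ij}|>\tau\},\qquad H_{-j}=\bigcup_{k\ne j}H_k,$$

$$m_j=\max_{i\notin H_{-j}}|A_{ij}|,\qquad Q_j=\sum_i\min(1,|A_{ij}|)^p.$$

Join columns $j$ and $k$ when $H_j\cap H_k\ne\emptyset$, and fix an integer $k_0>1+2/\eta$. Let $\mathcal G$ be the event, depending only on the design, that for all $j$:

1. $cn^{\eta/4}\le|H_j|\le Cn^{\eta/4}$;
2. $Q_j\le\log^2n$ and $m_j^{-\alpha}\le\log^2n$;
3. $\sum_{i\in H_{-j}\setminus H_j}|A_{ij}|^\alpha\le n^{-\eta/8}$;
4. the connected component of $j$ has fewer than $k_0$ columns.

We claim that $P(\mathcal G)\to1$. Item 1 is a binomial tail bound. Also $Ee^{Q_j}\le C$, because $Q_j$ is a sum of independent $[0,1]$-valued variables with bounded total mean. The set $H_{-j}$ is independent of column $j$. Given this set, and provided its size is at most $Cn^{1-3\eta/4}$,

$$P(m_j<t\mid H_{-j})\le\exp(-ct^{-\alpha}),\qquad t\ge1/a_n. \tag{2.5}$$

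Under the same conditioning, the sum in item 3 has independent terms in $[0,n^{-\eta/4}]$ and mean $O(n^{-3\eta/4}\log n)$. It exceeds $n^{-\eta/8}$ with probability at most $C\exp(-n^{\eta/8})$. Union bounds now give items 2 and 3.

If item 4 fails, the bipartite graph of entries exceeding $\tau$ in modulus contains a tree on $k_0$ columns and $l<k_0$ rows. The expected number of such trees is at most

$$C\sum_{l<k_0}d^{k_0}n^l\,(n^{\eta/4-1})^{k_0+l-1}\le Cn^{1-\eta(k_0-1)/2}\to0.$$

This proves the claim.

Work on $\mathcal G$. Let $i(j)\notin H_{-j}$ be the row attaining $m_j$. Let $T_j$ be the rows of the $K_j$ largest entries of column $j$ in modulus, where $K_j$ is the least integer for which

$$\sum_{i\notin T_j}|A_{ij}|\le m_j/4. \tag{2.6}$$

For $0<t\le1$, at most $Q_jt^{-p}$ entries exceed $t$, and the others sum to at most $Q_jt^{1-p}$. Hence

$$K_j\le Q_j\big[1+(4Q_j/m_j)^{p/(1-p)}\big].$$

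Items 1 and 2 now imply $i(j)\in T_j\subset H_j$. By (2.5) and the bound on $Ee^{Q_j}$,

$$E[K_j^2+m_j^{-2\gamma};\,\mathcal G]\le C. \tag{2.7}$$

Put $u=a_n\hat\delta$. For a component $J$, let

$$T_J=\bigcup_{j\in J}T_j,\qquad m_J=\min_{j\in J}m_j,\qquad y_i=Z_i-\sum_{k\notin J}A_{ik}u_k.$$

Setting the coordinates of $u$ in $J$ to zero cannot lower the objective. Thus $\sum_i\ell(y_i,v_i)\le0$, where $v_i=\sum_{k\in J}A_{ik}u_k$. Use the second inequality of (2.1) on the rows $i(j)$, $j\in J$, the bound $\ell\ge-|y_i|$ on the rest of $T_J$, and $\ell\ge-|v_i|$ elsewhere. This gives

$$\tfrac12\sum_{j\in J}m_j|u_j|\le\sum_{k\in J}|u_k|\sum_{i\notin T_k}|A_{ik}|+C\sum_{i\in T_J}(1+|y_i|).$$

By (2.6), the first term on the right can be absorbed on the left. Since $|J|<k_0$ and $\alpha<1$,

$$\sum_{j\in J}|u_j|^\alpha\le Cm_J^{-\alpha}\sum_{i\in T_J}\Big[(1+|Z_i|)^\alpha+\sum_{k\notin J}|A_{ik}u_k|^\alpha\Big].$$

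Now sum over the components. The sets $T_J$ are disjoint, and $i\in T_J$, $k\notin J$ imply $i\in H_{-k}\setminus H_k$. By items 2 and 3, the terms containing $u$ on the right total at most $Cn^{-\eta/8}(\log n)^2\|u\|_\alpha^\alpha$. Absorbing these as well, we find

$$\|\hat\delta\|_\alpha^\alpha\le C\sum_J\sum_{i\in T_J}\Big(\frac{1+|Z_i|}{a_nm_J}\Big)^\alpha.$$

Condition on the design and apply (A.1). Since $\gamma<\alpha$, the conditional probability of $\|\hat\delta\|_\alpha\ge r$ is at most

$$C(a_nr)^{-\gamma}\sum_J|T_J|m_J^{-\gamma}\le Ck_0(a_nr)^{-\gamma}\sum_j(K_j^2+m_j^{-2\gamma}).$$

As $a_n^\gamma=d_n^*$, (2.7) gives (2.2). ∎

Let $\tilde\beta_j$ be the *oracle estimate*, obtained by minimizing (1.2) over $\phi_j$ with the other coefficients held at their true values. The limit process of [3] is

$$W(t)=\sum_{k=1}^\infty\big[\varrho(Z_k-t\theta_k\Gamma_k^{-1/\alpha})-\varrho(Z_k)\big]. \tag{2.8}$$

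Here the $\Gamma_k$ are the arrival times of a unit Poisson process, the $\theta_k$ are iid symmetric signs, and the three sequences are independent. By Proposition A.4, $W$ has a unique minimizer $\hat u$ a.s.

**THEOREM 2.2.** *Let $\varrho$ have bounded score, and suppose that one of the following holds:*

(a) *$P(|Z_1|>z)=O(z^{-\gamma})$ for some $\gamma>0$, $d\le n^{1-\eta}$ for some $\eta>0$, and $d=o(d_n^*)$;*

(b) *$\alpha>1$, $P(|Z_1|>z)=O(z^{-\gamma})$ for some $\gamma>2-\alpha$, and $d=o(n)$;*

(c) *$\alpha>1$ and $d=o(n^{\alpha-1})$.*

*Then $\|\hat\beta-\beta\|_\alpha\to0$ and, for each fixed $j$, $a_n(\hat\beta_j-\tilde\beta_j)\to0$ in probability. Any fixed number of the variables $a_n(\hat\beta_j-\beta_j)$ converge jointly in distribution to independent copies of $\hat u$.*

**Proof.** Under (a), consistency follows from Theorem 2.1. If $\gamma\ge\min(\alpha,2-\alpha)$, first lower $\gamma$ to just below this value, keeping $n^{1-\eta}=o(d_n^*)$. For $\alpha>1$, the proof of Theorem 2.1 up to (2.4) needs only $d=o(n)$ and $\gamma\ge0$. Under (b), (2.4) gives $EU_j\le C$. Under (c), use (2.4) with $\gamma=0$. In both cases $\sum_jU_j=o_p(n)$, and consistency follows.

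For the limit law we leave out one regressor, a device used in El Karoui et al. [5]. For $y\in\mathbf R^n$, let

$$\Phi(y)=\min_v\sum_i\varrho\Big(y_i-\sum_{k\ge2}X_{ik}v_k\Big),$$

and let $\varphi_i(y)$ be the corresponding fitted values. The function $\Phi$ is convex, 1-Lipschitz in each coordinate, and independent of $A=(X_{i1}/a_n)_{i\le n}$. The variables $a_n\hat\delta_1$ and $a_n(\tilde\beta_1-\beta_1)$ minimize, respectively,

$$V_n(t)=\Phi(Z-tA)-\Phi(Z),\qquad W_n(t)=\sum_i\ell(Z_i,tA_i).$$

We show that $V_n(t)-W_n(t)\to0$ in probability for each $t$.

Fix $\varepsilon\in(0,1)$. Let $B=\{i:|A_i|>\varepsilon\}$, and let $A^B$ agree with $A$ on $B$ and vanish elsewhere. Then $E|B|=O(1)$ and $E\|A-A^B\|_2^2\le C\varepsilon^{2-\alpha}$. Apply Proposition A.3 conditionally on the other columns, on $A^B$ and on all the $|A_i|$. It shows that replacing $A$ by $A^B$ changes $V_n(t)$ and $W_n(t)$ by at most $C_t\varepsilon^{1-\alpha/2}$ in $L^1$.

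Put $Z^t=Z-tA^B$. Using the fit for each of $Z$ and $Z^t$ as a candidate for the other, we get

$$\Big|\Phi(Z^t)-\Phi(Z)-\sum_{i\in B}\ell(Z_i,tA_i)\Big|\le2\sum_{i\in B}\big(|\varphi_i(Z)|+|\varphi_i(Z^t)|\big). \tag{2.9}$$

By consistency in the model without column 1, the coefficient vector of $\varphi(Z)$ tends to zero in $\|\cdot\|_\alpha$. The empirical and true probabilities of half-spaces in $\mathbf R^{d-1}$ differ uniformly by $O_p(\sqrt{d/n})$, by the Vapnik–Chervonenkis bound [15, Chapters 2.6 and 2.14]. Together with Proposition A.1(ii), this shows that for each $\zeta>0$ the fraction of rows with $|\varphi_i(Z)|>\zeta$ tends to zero. By exchangeability, $\varphi_1(Z)\to0$ in probability. Since $B$ is independent of $\varphi(Z)$, also $\max_{i\in B}|\varphi_i(Z)|\to0$.

Given the design, the law of $Z^t$ has a density with respect to that of $Z$. Its value at $Z^t$ is

$$\Pi=\prod_{i\in B}\frac{g(Z_i)}{g(Z_i-tA_i)},$$

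which is $O_p(1)$ by Assumption 2. For every $M$,

$$P\Big(\max_{i\in B}|\varphi_i(Z^t)|>\zeta\Big)\le M\,P\Big(\max_{i\in B}|\varphi_i(Z)|>\zeta\Big)+P(\Pi>M).$$

Thus the right side of (2.9) is $o_p(1)$. Letting $\varepsilon\to0$ gives $V_n(t)-W_n(t)\to0$.

Finally, if convex processes converge in finite-dimensional distributions to a finite process with a unique minimizer, then their minimizers converge in distribution [2, Lemma 2.2 and Remark 1]. By Proposition A.4 this applies to $(s,t)\mapsto V_n(s)+W_n(t)$, whose limit is $W(s)+W(t)$. Hence $a_n(\hat\beta_1-\tilde\beta_1)\to0$, and the same holds for each $j$ by symmetry. The joint limit of the oracle estimates follows in the same way from Proposition A.4. ∎

**Remark 2.1.** The large values of independent regressors occur in different rows, so each coordinate of the limit has its own error sequence. The formula for independent regressors in [3, Corollary 4.1] displays a common sequence and should be read with this modification.

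## 3. At and above the critical dimension

In this section we assume that, for some $c_0,\gamma,\eta>0$,

$$P(|Z_1|>z)\asymp z^{-\gamma}\quad(z\to\infty),\qquad c_0d_n^*\le d\le n^{1-\eta}. \tag{3.1}$$

This forces $\gamma<\min(\alpha,2-\alpha)\le1$, and $\sigma_n$ is bounded away from zero. The next theorem treats all losses at once, so it also covers a loss chosen after seeing the data.

**THEOREM 3.1.** *Assume (3.1). Let $\mathcal E_n(\varepsilon)$ be the event that, for every loss $\varrho$, every minimizer $\phi$ of (1.2) satisfies $\|\phi-\beta\|_\infty>\varepsilon\sigma_n$. Then*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}P(\mathcal E_n(\varepsilon))=1.$$

*For a fixed loss with bounded score, $\|\hat\beta-\beta\|_\alpha=O_p(\sigma_n)$. Thus $\|\hat\beta-\beta\|_p$ has exact order $\sigma_n$ in probability for all $\alpha\le p\le\infty$.*

**Proof.** The upper bound is Theorem 2.1. For the lower bound, a single leverage point is not enough, since with an unbounded score it may be balanced by larger outliers. We construct a chain of observations leading from the leverage point to the largest errors, and show that its members cannot all be balanced.

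Put $b=\frac12\min(\gamma,\eta)$, and fix an integer $m>2\max(1,1/\alpha)/b$. Let $\mu\ge1$, $\zeta\in(0,1)$ and $K\ge1$ be constants, to be chosen in that order. Let

$$Ks_n=x_0>x_1>\dots>x_m=d^{1/\alpha}$$

be a geometric progression, so that $x_a/x_{a+1}\le n^{b/2}$. Define $t_0<\dots<t_m$ and $r$ by

$$nd\,x_a^{-\alpha}t_a^{-\gamma}=\mu,\qquad r=\frac{t_0}{3x_0}=\tfrac13(\mu K^{\alpha+\gamma})^{-1/\gamma}\sigma_n.$$

Call $(i,j)$ a *pair of level $a$* if $x_a<|X_{ij}|\le2x_a$ and $|Z_i|>2t_a$. Call it a *top pair* if $|Z_i|>\zeta t_m$ and $|X_{ij}|=\|X_i\|_\infty$. Pairs of either kind are *marked*. Their expected number is at most $N=C\mu(m+\zeta^{-\gamma})$, which does not depend on $K$.

For a marked pair $(i,j)$, let $S_a$ be the sum of $|X_{lj}|$ over those $l\ne i$ for which

$$|Z_l|\ge t_a/3\qquad\text{or}\qquad\sum_{k\ne j}|X_{lk}|\ge t_a/(3r). \tag{3.2}$$

Consider the following conditions:

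1. There is a pair of each level $0,\dots,m$.
2. $\sum_l|Z_l|\,I(|Z_l|\le\zeta t_m)\le t_m/2$ and $2\|Z\|_1\le t_m\log n$.
3. Every pair of any level has $\|X_i\|_1\le3x_0$, and every top pair has $|X_{ij}|\ge x_m/\log n$.
4. Every marked pair has $\sum_{l\ne i}|X_{lj}|\le x_0/2$.
5. Every marked pair has $S_a\le n^{-b}x_a$ for $a=0,\dots,m$.

Since $dx_a^{-\alpha}\le1$, each row independently contains a pair of level $a$ with probability at least $c\mu/n$. So condition 1 fails with probability at most $(m+1)e^{-c\mu}$. Since $\gamma<1$, Markov's inequality and $\|Z\|_1=O_p(n^{1/\gamma})$ show that condition 2 fails with probability at most $C\mu\zeta^{1-\gamma}+o(1)$.

For the remaining conditions we bound the expected number of offending pairs. In condition 3 it is $o(1)$, by Proposition A.1(i) and because $P(\|X_1\|_\infty<d^{1/\alpha}/\log n)\to0$. Whether $(i,j)$ is marked depends only on observation $i$, while conditions 4 and 5 involve only the other observations. By Proposition A.1(i), condition 4 therefore fails with probability at most $N\omega(K)$, where $\omega(K)\to0$ as $K\to\infty$.

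For condition 5, put $y=(x_a/x_0)^\alpha\le1$. Then $t_a=t_0y^{-1/\gamma}$ and $t_a/(3r)=x_0y^{-1/\gamma}$. Allowing constants to depend on $\mu$ and $K$, we have $t_0\ge cn$. As $x_0^\alpha\ge n$ and $\gamma<\alpha$, Proposition A.1(i) bounds the probability of (3.2) by

$$Cyn^{-\gamma}+Cdx_0^{-\alpha}y^{\alpha/\gamma}\le Cyn^{-2b}.$$

The event (3.2) is independent of $X_{lj}$. Hence (A.1), with $v=n^{-b}x_a$, gives

$$P(S_a>v)\le Cyn^{1-2b}\,\frac{E\min(|X_{11}|,v)}v\le\begin{cases}Cn^{(\alpha-2)b},&\alpha<1,\\ Cy^{1-1/\alpha}n^{-b},&\alpha\ge1.\end{cases}$$

Both bounds tend to zero. Choosing $\mu$ large, then $\zeta$ small, then $K$ large, we make the lower limit of the probability of conditions 1–5 as close to one as we please.

Assume these conditions. Suppose that, for some loss, $\beta+\delta$ is a minimizer with $\|\delta\|_\infty\le r$. Put $R_l=Z_l-X_l'\delta$. There are subgradients $w_l\in\partial\varrho(R_l)$ with

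$$\sum_lw_lX_l=0. \tag{3.3}$$

We use only three properties of these numbers: $w_lR_l\ge0$; $w_l\ne0$ if $R_l\ne0$; and $|w_l|\le|w_k|$ if $|R_l|<|R_k|$.

Let $M$ be the maximum of $|w_iX_{ij}|$ over the marked pairs. By condition 3, a pair of level $a$ has $|R_i|>2t_a-3rx_0\ge t_a$. Hence $M>0$, and

$$|w_l|\le M/x_a\qquad\text{whenever }|R_l|<t_a. \tag{3.4}$$

Next let $w^*=\max_l|w_l|$, which is attained at a residual of largest modulus. By (3.3), $\sum w_lR_l=\sum w_lZ_l$. Condition 2 then gives

$$w^*t_m\le\sum_l|w_l||Z_l|\le\tfrac12w^*t_m+\tfrac12t_m\log n\,\max\{|w_i|:|Z_i|>\zeta t_m\}.$$

So some top pair has $|w_i|\ge w^*/\log n$. By condition 3,

$$w^*\le M(\log n)^2/x_m. \tag{3.5}$$

Take a marked pair $(i,j)$ attaining $M$. By condition 4, $r|X_{lj}|\le t_0/6$ for $l\ne i$, so every such row with $|R_l|\ge t_a$ satisfies (3.2). Group these rows by the position of $|R_l|$ among $t_0,\dots,t_m$. The $j$-th equation of (3.3), together with (3.4) and (3.5), yields

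$$M\le\frac M{x_0}\cdot\frac{x_0}2+\sum_{a=0}^{m-1}\frac{MS_a}{x_{a+1}}+w^*S_m\le M\Big(\frac12+mn^{-b/2}+n^{-b}\log^2n\Big)<M.$$

This contradiction proves the theorem. ∎

Theorem 3.1 leaves open the possibility that only a few coefficients are harmed. To exclude it, we assume that

$$f>0\quad\text{and}\quad x\mapsto\log f(x)+\kappa x^2/2\ \text{ is convex for some }\kappa>0. \tag{3.6}$$

This holds for Student and symmetric stable densities, whose logarithms have bounded second derivatives.

**THEOREM 3.2.** *Assume (3.1) and (3.6), and let $\varrho$ be any loss. If $T_n$ is any function of $Z$ and the first column of the design, then*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}P\big(a_n|\hat\beta_1-\beta_1-T_n|\le\varepsilon\sigma_n\big)=0.$$

*In particular, $a_n|\hat\beta_1-\beta_1|\to\infty$ in probability if $d/d_n^*\to\infty$.*

**Proof.** Let $\xi$ be the first column, and put $e=\xi/\|\xi\|_2$. Write column $j\ge2$ as $\xi_j+\lambda_je$ with $\xi_j\perp e$. Condition on $Z$, $\xi$ and all the $\xi_j$. The $\lambda_j$ are then independent, with densities

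$$p_j(\lambda)\propto\prod_lf(\xi_{lj}+\lambda e_l).$$

By (3.6), $\log p_j(\lambda)+\kappa\lambda^2/2$ is convex. So for each $\lambda$ there is a real $s$ with

$$p_j(\lambda+x)\ge p_j(\lambda)\exp(sx-\kappa x^2/2)\qquad\text{for all }x.$$

Integrating in $x$ shows that $p_j\le\sqrt{\kappa/(2\pi)}$.

The conditioning fixes $Z$ and the column space, and hence the vector $(X_i'\hat\delta)_{i\le n}$. Write this vector as $v_1e+\sum_{j\ge2}v_j\xi_j$. Comparing coefficients,

$$\hat\delta_j=v_j\quad(j\ge2),\qquad\|\xi\|_2\,\hat\delta_1=v_1-\sum_{j\ge2}v_j\lambda_j.$$

The $v_j$ and $T_n$ are fixed by the conditioning. The density bound for the term with largest $|v_j|$ gives

$$P\Big(\|\xi\|_2\,|\hat\delta_1-T_n|<\varepsilon\max_{j\ge2}|\hat\delta_j|\Big)\le\varepsilon\sqrt\kappa. \tag{3.7}$$

By exchangeability of the columns, the maximum in (3.7) equals $\|\hat\delta\|_\infty$ with probability at least $1-1/d$. Since $\|\xi\|_2=O_p(a_n)$, the result follows from Theorem 3.1. ∎

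**COROLLARY 3.1.** *Let $\varrho$ have bounded score, $P(|Z_1|>z)\asymp z^{-\gamma}$ with $\gamma>0$, and $d\le n^{1-\eta}$ with $\eta>0$. Then $\|\hat\beta-\beta\|_2\to0$ in probability if and only if $d=o(d_n^*)$. Under (3.6), the same condition is necessary and sufficient for $a_n(\hat\beta_1-\tilde\beta_1)\to0$ in probability.*

**Proof.** Sufficiency is Theorem 2.2. For necessity, pass to a subsequence on which (3.1) holds, and apply Theorems 3.1 and 3.2 with $T_n=\tilde\beta_1-\beta_1$. ∎

**Remark 3.1.** Take suitably scaled Cauchy regressors, $\gamma=1/4$ and $d=\lfloor n^{3/5}\rfloor$. The oracle LAD estimate has error of order $1/n$. But $\sigma_n/a_n\to\infty$, so for every loss each fixed coefficient of $\hat\beta$ has an error that diverges in probability.

**Remark 3.2.** Letting $\gamma\downarrow0$ shows that the exponent $\alpha-1$ in Theorem 2.2(c) cannot be raised. For $\alpha\le1$, no positive power of $n$ is an admissible dimension for all error densities.

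## 4. Two-step estimation

The observations with large regressors cause the failure in Section 3. They also produce the rate $a_n$, so they cannot simply be discarded. We therefore set them aside for the joint fit and then use them for one coefficient at a time.

Let $\mathcal L$ consist of the $\lfloor n/2\rfloor$ rows with smallest $\|X_i\|_\infty$, and let $\check\beta$ be the *M*-estimate computed from these rows. For each $j$, let $\beta_j^\circ$ minimize

$$\sum_{i\notin\mathcal L}\varrho\Big(Y_i-X_{ij}\phi-\sum_{k\ne j}X_{ik}\check\beta_k\Big),\qquad\phi\in\mathbf R.$$

Removing leverage points before a robust fit is a familiar idea; Pensia et al. [11] analyze it for regressors with four moments. Here the second step is needed to recover the rate.

**THEOREM 4.1.** *Let $\varrho$ have bounded score and $d\to\infty$. Suppose that $d=o(n)$ if $\alpha>1$, and $d\log d=o(n)$ if $\alpha\le1$. Then, with no condition on the tails of $g$,*

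$$a_n(\beta_j^\circ-\tilde\beta_j)\to0\quad\text{in probability for each fixed }j.$$

*Any fixed number of the variables $a_n(\beta_j^\circ-\beta_j)$ converge jointly in distribution to independent copies of $\hat u$.*

**Proof.** We first show that $\check\delta=\check\beta-\beta$ satisfies $\|\check\delta\|_\alpha\to0$.

Let $\tau=\min_{i\notin\mathcal L}\|X_i\|_\infty$. Since $P(\|X_1\|_\infty\le xd^{1/\alpha})\to\exp(-x^{-\alpha})$, the ratio $\tau/d^{1/\alpha}$ converges in probability to a positive constant. Condition on $\mathcal L$ and on a value $\tau\asymp d^{1/\alpha}$. The rows in $\mathcal L$ are then iid copies of a vector $\xi$ whose coordinates are independent and distributed as $X_{11}$ given $|X_{11}|<\tau$. In particular,

$$E\xi_1^2\le C\tau^{2-\alpha},\qquad P(|\xi_1|>x)\ge c\min(1,x^{-\alpha})\quad(0<x\le\tau/2).$$

Fix $r>0$, put $p=\max(1,\alpha)$, and consider the sphere $\|\delta\|_p=rd^{1/p-1/\alpha}$. Jensen's inequality, applied to the signs of the coordinates, gives

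$$Eh(\xi'\delta)\ge Eh\big(\max_j|\xi_j\delta_j|\big).$$

If $\alpha\le1$, the events that $\xi_j$ alone exceeds $\tau/2$ in modulus are disjoint and each has probability at least $c/d$. Hence

$$Eh(\xi'\delta)\ge\frac cd\sum_jh(\tau\delta_j/2)\ge c\,h\Big(\frac{\tau\|\delta\|_1}{2d}\Big)\ge c_r>0.$$

If $\alpha>1$, the coordinates with $|\delta_j|\ge r(2d)^{-1/\alpha}$ carry at least half of $\|\delta\|_\alpha^\alpha=r^\alpha$. Put $t=\frac12r\tau(2d)^{-1/\alpha}\asymp r$. For these coordinates $P(|\xi_j\delta_j|>t)\ge c|\delta_j/r|^\alpha$. So $\max_j|\xi_j\delta_j|>t$ with probability at least $c$, and again $Eh(\xi'\delta)\ge c_r$.

By Proposition A.2, $\sum_{i\in\mathcal L}\ell(Z_i,X_i'\delta)$ differs from its mean by $o_p(n)$, uniformly on the sphere. For $\alpha\le1$ we take $\lambda=(d\log d/n)^{1/2}$ there, which gives a bound of order $r(nd\log d)^{1/2}$. By convexity, $\check\delta$ lies inside the sphere with probability tending to one. Since $r$ is arbitrary,

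$$\|\check\delta\|_\alpha\le d^{1/\alpha-1/p}\|\check\delta\|_p\to0. \tag{4.1}$$

Now use the notation $A$, $B$, $W_n$ of the proof of Theorem 2.2, and put $e_i=\sum_{k\ge2}X_{ik}\check\delta_k$. The variable $a_n(\beta_1^\circ-\beta_1)$ minimizes

$$V_n^\circ(t)=\sum_{i\notin\mathcal L}\ell(Z_i-e_i,tA_i).$$

The set $\mathcal L$ depends only on absolute values of regressors. Condition on these, on the observations in $\mathcal L$, on columns $2,\dots,d$, and on $A^B$. Proposition A.3 then shows that the terms with $i\notin B$ contribute at most $C_t\varepsilon^{1-\alpha/2}$ in $L^1$, as they do to $W_n(t)$.

With probability tending to one, $\tau<\varepsilon a_n$. Then $B\cap\mathcal L=\emptyset$, and $\check\beta$ equals the estimate computed from the $\lfloor n/2\rfloor$ rows of smallest norm outside $B$. Given column 1, the latter is independent of the $X_{ik}$ with $i\in B$, $k\ge2$. By (4.1) and Proposition A.1(ii), $\max_{i\in B}|e_i|\to0$ in probability.

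Hence $V_n^\circ(t)-W_n(t)\to0$, and we conclude as in Theorem 2.2. ∎

**Remark 4.1.** In the example of Remark 3.1, each $\beta_j^\circ$ has error of order $1/n$. The theorem concerns fixed coefficients and does not assert consistency of the whole vector $\beta^\circ$. A few of its coordinates may still be badly estimated, but their errors are not passed on to the others.

## APPENDIX

We collect here the auxiliary results used above, beginning with two elementary facts. For nonnegative random variables $U_j$ and $v>0$, Markov's inequality gives

$$P\Big(\sum_jU_j\ge v\Big)\le v^{-1}\sum_jE\min(U_j,v). \tag{A.1}$$

For a convex Lipschitz function $\chi$ on $\mathbf R$,

$$\int[\chi(z+v)+\chi(z-v)-2\chi(z)]\,dz=v^2[\chi'(\infty)-\chi'(-\infty)], \tag{A.2}$$

because the integrand equals $\int(|v|-|z-x|)_+\,\chi''(dx)$.

**PROPOSITION A.1.** (i) *We have $nE\min(|X_{11}|,s_n)\le Cs_n$ and $\sum_{i\le n}|X_{i1}|=O_p(s_n)$. If $d=o(n)$, then $P(\|X_1\|_1\ge v)\le Cdv^{-\alpha}$ for all $v\ge s_n$.*

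(ii) *For all $\delta$ and $t>0$, $P(|X_1'\delta|>t)\le C(\|\delta\|_\alpha/t)^\alpha$. This remains true if the coordinates of $X_1$ are truncated symmetrically. For $t\ge\|\delta\|_\alpha$, also $P(|X_1'\delta|>t)\ge c(\|\delta\|_\alpha/t)^\alpha$.*

**Proof.** The first bound in (i) follows by integrating the tail. The second follows by truncating at a large multiple of $s_n$ and using Markov's inequality. For the third, truncate the coordinates at $v$. The truncated sum has mean at most $Cvd/n\le v/2$ and variance at most $Cdv^{2-\alpha}$, so Chebyshev's inequality applies.

For the upper bound in (ii), truncate each $X_{1j}\delta_j$ at $t$, and use symmetry and Chebyshev's inequality. The lower bound follows from Lévy's inequality $P(\max_j|X_{1j}\delta_j|>t)\le2P(|X_1'\delta|>t)$; see [8, Proposition 2.3]. ∎

**PROPOSITION A.2.** *Let $(\xi_i,\chi_i)$ be at most $n$ iid pairs. Suppose that $\chi_i$ is a 1-Lipschitz function vanishing at zero, and that $\xi_i\in\mathbf R^d$ has iid symmetric coordinates with $|\xi_{ij}|\le\tau\le a_n$ and $E\xi_{ij}^2\le C\tau^{2-\alpha}$. Put $p=\max(1,\alpha)$ and*

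$$\Delta=r^{-1}E\sup_{\|\delta\|_p\le r}\Big|\sum_i[\chi_i(\xi_i'\delta)-E\chi_i(\xi_i'\delta)]\Big|.$$

*If $\alpha>1$, then $\Delta\le Cn(d/n)^{1-1/\alpha}$. If $\alpha\le1$, then for every $\lambda>0$,*

$$\Delta\le C\tau\lambda^{-1}\big[\log(2d)+n\tau^{-\alpha}(\cosh\lambda-1)\big].$$

**Proof.** The symmetrization and contraction inequalities [8, Lemma 6.3 and Theorem 4.12] give $\Delta\le4E\|\sum_i\xi_i\|_q$, where $1/p+1/q=1$. Since $\cosh\lambda x\le1+x^2(\cosh\lambda-1)$ for $|x|\le1$,

$$E\exp\Big(\lambda\sum_i\xi_{i1}/\tau\Big)\le\exp\big[Cn\tau^{-\alpha}(\cosh\lambda-1)\big].$$

For $q=\infty$, bound the maximum of $2d$ exponentials by their sum and use Jensen's inequality. For $\alpha>1$, the same estimate with $a_n$ in place of $\tau$ shows that $\sum_i\xi_{i1}/a_n$ has bounded moments. Hence $\Delta\le Ca_nd^{1/q}$, as claimed. ∎

**PROPOSITION A.3.** *Let $\Psi:\mathbf R^n\to\mathbf R$ be convex and 1-Lipschitz in each coordinate. Let $\xi$ be independent of $Z$, with fixed absolute values and independent symmetric signs. Then*

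$$E|\Psi(Z+\xi)-\Psi(Z)|\le\|g\|_\infty\|\xi\|_2^2+2\|\xi\|_2.$$

**Proof.** Let $D=\Psi(Z+\xi)-\Psi(Z)$. Add the coordinates of $\xi$ one at a time, as in Lindeberg's method. At step $i$, average over the sign of $\xi_i$ and then over $Z_i$. By (A.2), the expected increment is at most $\|g\|_\infty\xi_i^2$. Hence $ED\le\|g\|_\infty\|\xi\|_2^2$.

The gradient $\nabla\Psi(Z)$ exists a.s., lies in $[-1,1]^n$, and is independent of $\xi$. Since $D\ge\xi'\nabla\Psi(Z)$, we get $ED_-\le\|\xi\|_2$. Finally, $E|D|=ED+2ED_-$. ∎

The last proposition is the fixed-dimensional result of [3] in the form that we need. We include a proof because our conditions on the loss differ from theirs.

**PROPOSITION A.4.** *Let $\varrho$ have bounded score. Almost surely, the series (2.8) converges for all $t$ and $W$ has a unique minimizer. For fixed $k$, the processes $\sum_i\ell(Z_i,tX_{ij}/a_n)$, $j\le k$, converge jointly in finite-dimensional distributions to independent copies of $W$.*

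**Proof.** Given $\{\Gamma_l\}$, the terms of (2.8) are independent, with means and variances at most $Ct^2\Gamma_l^{-2/\alpha}$ in modulus. These bounds are summable. So the series converges a.s. for rational $t$, and by convexity for all $t$.

Let $\psi$ be a subgradient of $\varrho$. For every $m$,

$$\liminf_{|t|\to\infty}\frac{W(t)}{|t|}\ge\sum_{l\le m}\Gamma_l^{-1/\alpha}-\Big|\sum_{l>m}\theta_l\Gamma_l^{-1/\alpha}\psi(Z_l)\Big|.$$

The last sum is the tail of an a.s. convergent series, so the right side is positive for large $m$. Thus a minimizer exists.

Fix $s\ne t$ and condition on $\{\Gamma_l\}$. Since $\varrho$ is strictly increasing on $[0,\infty)$, all but finitely many terms of $W(s)-W(t)$ take each sign with probability at least $c>0$. By a theorem of Lévy [9], a convergent series of independent variables has a continuous law if the product of their largest atoms is zero. Hence a.s. $W(s)\ne W(t)$ for all distinct rationals $s,t$, and the minimizer is unique.

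The point processes with points $(Z_i,X_{i1}/a_n,\dots,X_{ik}/a_n)$ converge to a Poisson process [13, Proposition 3.21]. In the last $k$ coordinates its intensity is carried by the axes, and the parts on different axes are independent. This gives the joint convergence of the sums restricted to $|X_{ij}|>\varepsilon a_n$. By Proposition A.3, the omitted terms are $O(\varepsilon^{1-\alpha/2})$ in $L^1$, uniformly in $n$. Letting $\varepsilon\to0$ completes the proof. ∎
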